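# On mixed-integer formulations of many bilinear terms: near-optimal size beyond univariate and bivariate approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**
Non-convex quadratic programs are often solved by replacing their bilinear terms with mixed-integer linear programming (MIP) formulations. For $m$ terms in $n$ variables over the unit box and an error of $\varepsilon=2^{-L}$, the most compact known formulations have size of order $mL$. We show that this product can essentially be replaced by a sum. If $\tau$ is the least number of variables that meet all terms, the minimum size is $(m+\tau L)L^{o(1)}$. Here we count variables, constraints and non-zero coefficients, but not the bit length of the coefficients. In contrast, for sufficiently small $\varepsilon\le n^{-20}$, every sum of separately modelled univariate or bivariate piecewise linear functions needs size $\Omega(mL)$. The continuous relaxation of our formulation implies the McCormick inequalities. For bipartite systems, we prove that requiring them after every branching on leading binary digits forces size $\Omega(mL/\log(mL))$. Finally, every fixed function that is analytic near $[0,1]^d$ has a formulation with at most $L^{\max\{1,(d+1)/3\}+o(1)}$ variables and constraints, and this exponent is optimal in the worst case.

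**Keywords** Bilinear programming · MIP formulations · Univariate reformulations · McCormick relaxations · Analytic functions

**Mathematics Subject Classification** 90C11 · 90C20 · 90C26 · 41A25

## 1 Introduction

Models for pooling, power flow and gas transport contain large numbers of products of continuous variables. A common way to solve them is to describe each product, up to a prescribed error $\varepsilon$, by a mixed-integer linear programming (MIP) formulation. In [1], Bärmann, Burlacu, Hager and Kleinert compare two ways of doing so. One can approximate $xy$ by a bivariate piecewise linear (pwl.) function. Alternatively, one can use an identity such as $xy=\frac12((x+y)^2-x^2-y^2)$ and approximate its univariate summands. For small $\varepsilon$, the second approach needs fewer simplices, while the first has the tighter continuous relaxation. For models with many products, the authors point out in [1, Sect. 3.3] that the squares $x_i^2$ can be shared, although each product still needs one approximation of its own. This leads to the question we study: how much can the products in a model share, and how small can a formulation of all of them be?

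Write $\varepsilon=2^{-L}$. For a single term, the order of the optimal size is known. In [5], the sawtooth construction of [25] is used to model a square with $O(L)$ variables and constraints. Binary expansion of one factor achieves the same for a product. This approach goes back to [12] and underlies the normalized multiparametric disaggregation technique (NMDT) of [10]. Optimal triangulations for a single product are studied in [9]. For dense models in $n$ variables, the formulations HybS and D-NMDT of [3, 4] need only $O(nL)$ binary variables. However, all formulations compared in [4, Table 1] have order $n^2L$ constraints. We know of no earlier formulation whose size is nearly linear in $n^2+nL$.

In this paper, we consider arbitrary MIP formulations of $m$ products of $n$ variables over the unit box. Following [1], we use two criteria:

(i) the size needed to guarantee the error $\varepsilon$, and

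(ii) the strength of the continuous relaxation.

Our main result determines the minimum size up to a factor of $2^{O(\sqrt{\log L})}=L^{o(1)}$. It is $m+\tau L$, where $\tau\le n$ is the least number of variables that meet all products (Theorem 2). Up to that factor, accuracy is thus paid for once per variable, and each further product has constant cost. For sufficiently small $\varepsilon\le n^{-20}$, separately modelled univariate and bivariate approximations both need size $\Omega(mL)$, however their summands are shared (Theorem 1). The key is an exact linearization of $N$ products with a common $L$-digit factor in size $(N+L)L^{o(1)}$, where binary expansion needs order $NL$.

Concerning (ii), our formulation implies the McCormick inequalities at the root node. Under branching on leading digits, its error decreases at almost the McCormick rate (Theorem 3). For bipartite systems, demanding the exact McCormick inequalities at all such nodes forces size $\Omega(mL/\log(mL))$ (Theorem 4).

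The method extends to rational expressions without poles in the box (Theorem 5) and to analytic functions of $d$ variables (Theorem 6). For the latter, the neural networks of [20] yield formulations of size $O(L^{d+1})$; see also [11, 15]. We show that the optimal worst-case exponent is $\max\{1,(d+1)/3\}$ for variables and constraints, and $(d+1)/2$ if non-zeros are counted too. All our bounds are asymptotic, and none of them counts the bit length of the coefficients.

Section 2 fixes the notation. We study size in Sect. 3.1, continuous relaxations in Sect. 3.2 and more general functions in Sect. 3.3. Section 3.4 discusses what the results mean for practice, and Sect. 4 concludes.

## 2 Approximate MIP formulations and McCormick inequalities

We first define the formulations to be compared and then recall the standard linearization of a product.

### 2.1 Approximate formulations and their size

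An *MIP model* $M$ is a finite system of linear equations and inequalities with real coefficients in variables $(x,z,\lambda,u)$, where $u$ is binary. Its *continuous relaxation* $C(M)$ is the polyhedron obtained by relaxing $u$ to $0\le u\le1$. These bounds count as constraints of $M$.

**Definition 1** Let $F\colon[0,1]^n\to\mathbb R^m$. We call $M$ an *$\varepsilon$-formulation* of $F$ if its solutions project onto $[0,1]^n$ in the $x$-space and all of them satisfy $\|z-F(x)\|_\infty\le\varepsilon$. It is an *$\varepsilon$-relaxation* if, in addition, every point $(x,F(x))$ extends to a solution.

Our lower bounds on the minimum size hold for $\varepsilon$-formulations, and our constructions are $\varepsilon$-relaxations.

**Definition 2** The *size* of a model is its number of variables plus its number of constraints. Its *weight* is its size plus the number of non-zeros in its constraint matrix.

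Throughout, $\varepsilon=2^{-L}$ for an integer $L\ge4$, and logarithms are to base 2. We write $O^*(A)$ for a quantity bounded by $2^{C\sqrt{\log L}}A$. The constant $C$ is absolute unless stated otherwise.

### 2.2 McCormick inequalities and binary digits

The *McCormick inequalities* [19] for $z=xy$ over $[\underline x,\bar x]\times[\underline y,\bar y]$ are

$$
\begin{aligned}
z&\ge \underline xy+\underline yx-\underline x\,\underline y, & z&\ge \bar xy+\bar yx-\bar x\bar y,\\
z&\le \bar xy+\underline yx-\bar x\underline y, & z&\le \underline xy+\bar yx-\underline x\bar y .
\end{aligned}
$$

On this box they imply $|z-xy|\le\frac14(\bar x-\underline x)(\bar y-\underline y)$. They are equivalent to $z=xy$ if $x$ is at one of its bounds. In particular, they model the product of a 0/1 value and a bounded variable exactly.

A Boolean circuit can therefore be simulated by a linear system of constant weight per gate. We use the McCormick inequalities for AND and the equation $v'=1-v$ for NOT. If the inputs are 0 or 1, every gate variable is forced to its Boolean value, without being declared binary.

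For $u\in\{0,1\}^k$, we write $\langle u\rangle:=\sum_{l=1}^k2^{-l}u_l$.

## 3 Structural properties of joint formulations

Let $G=(V,E)$ be a graph with $n$ vertices, $m\ge1$ edges and no isolated vertices. Loops are allowed and represent squares. We consider

$$F_G\colon[0,1]^V\to\mathbb R^E,\qquad F_G(x)=(x_ix_j)_{ij\in E},$$

and denote the vertex cover number of $G$ by $\tau$. Other boxes reduce to the unit box by an affine substitution, which multiplies the error of each term by the two side lengths involved.

### 3.1 Size of the formulations

#### 3.1.1 Univariate and bivariate reformulations

We begin with formulations that are assembled from low-dimensional pwl. functions.

**Definition 3** A *$k$-variate reformulation* consists of finitely many blocks. Block $r$ has a linear map $A_r\colon\mathbb R^n\to\mathbb R^k$ and its own MIP model, which projects onto the graph of a continuous, possibly vector-valued function $g_r$ on $A_r[0,1]^n$. The output $z$ is an affine function of $x$ and the values $g_r(A_rx)$. The size of the reformulation is the sum of the sizes of its blocks.

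For $k=1$, this covers Bin1, Bin2 and Bin3 from [1], and for $k=2$ it covers termwise triangulations. A block may use any encoding and may contribute to any number of terms.

**Theorem 1** *There is an absolute constant $L_0$ such that, for $L\ge\max\{L_0,20\log n\}$, every $k$-variate reformulation that approximates $F_G$ within $\varepsilon$ has size at least $mL/(16k(k+1))$.*

*Proof* We may assume that the size is at most $n^2L$. Call a block *small* if its size is at most $L/16$, and *large* otherwise.

Fixing the binary variables of a block gives a convex subset of the graph of $g_r$, on which $g_r$ is affine. For a small block, $g_r\circ A_r$ therefore agrees at every point with one of at most $2^{L/16}$ affine maps. Two distinct affine maps agree only within a hyperplane. By continuity, there are at most $H:=n^2L2^{L/8}$ hyperplanes such that all small blocks are affine on every cube that avoids them.

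Let $\rho:=1/(8nH)$, and choose $c$ uniformly in $[\frac14,\frac34]^n$. The cube $Q:=c+[-\rho,\rho]^n$ meets the hyperplane $a^\top x=b$ only if $|a^\top c-b|\le\rho n\|a\|_\infty$. This has probability at most $4\rho n$. Hence some $Q$ avoids all the hyperplanes.

A product of univariate bump functions gives a smooth $\varphi$ supported in $Q$ with $\int\varphi=1$ and $\int|\partial_i\partial_j\varphi|\le C\rho^{-2}$, where $C$ is absolute. Define the symmetric matrix

$$\mathcal H(f):=\int f\,\nabla^2\varphi .$$

It vanishes if $f$ is affine on $Q$, and $\mathcal H(x_ix_j)=e_ie_j^\top+e_je_i^\top$. If $f$ is a component of $g_r\circ A_r$, then $\mathcal H(f)v=0$ for all $v\in\ker A_r$, since $f$ is constant in direction $v$. The symmetric matrices that vanish on $\ker A_r$ form a space $W_r$ of dimension at most $k(k+1)/2$.

Let $W$ be the sum of the spaces $W_r$ over all large blocks. For $ij\in E$, the Frobenius distance from $\mathcal H(x_ix_j)$ to $W$ is at most

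$$Cn\varepsilon\rho^{-2}=64Cn^7L^22^{-3L/4}\le64CL^22^{-2L/5}\le1$$

if $L_0$ is large enough. These $m$ matrices are pairwise orthogonal and have squared norm at least 2. After normalization, each has a projection onto $W$ of squared norm at least $\frac12$. Bessel's inequality gives $\dim W\ge m/2$. Thus there are at least $m/(k(k+1))$ large blocks. □

#### 3.1.2 Joint linearization of products with a common factor

To model $z_j=\langle u\rangle y_j$ for $j=1,\dots,N$, binary expansion linearizes all $NL$ products $u_ly_j$. We instead store $u$ and $y$ in two polynomials and multiply these. The digits will be the coefficients of the first polynomial at the origin. The values $y_j$ will be the coefficients of the second one at a different point $\theta$.

**Lemma 1** *Let $X\in\mathbb R[t_1,\dots,t_p]$ and $\theta\in\mathbb R^p$. Let $B\subset\mathbb N_0^p$ be a set of exponents with the same coordinate sum, and let $Y(t)=\sum_{b\in B}y_b(t-\theta)^b$. For each $b\in B$, the coefficient of $(t-\theta)^b$ in the expansion of $XY$ at $\theta$ is $X(\theta)y_b$.*

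*Proof* The expansion of $X-X(\theta)$ at $\theta$ has no constant term. Hence all terms of $(X-X(\theta))Y$ have larger total degree than the exponents in $B$. □

The polynomial $XY$ can be recovered from its values on a small integer grid. On this grid, $X$ takes integer values with few digits, even though $X(\theta)$ has many. The proof of the next lemma combines this observation with several classical ideas. These are multiplication by evaluation and interpolation [22], the passage to several variables to keep numbers small [14], the extraction of lowest-order terms [7], and the choice of one layer of a cube as in [6].

**Lemma 2** *For all $N\ge1$ and $\beta>0$, there is a linear system in variables $(u,y,z,\lambda)$ of weight $O^*(N+L)$ with the following property. For $u\in\{0,1\}^L$ and $y,z\in\mathbb R^N$, it has a real solution $\lambda$ if and only if*

$$y\in[-\beta,\beta]^N\quad\text{and}\quad z=\langle u\rangle\,y .$$

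*Proof* Let $p:=\lceil\sqrt{\log L}\rceil$ and $q:=2^p$, so that $L\le q^p\le L2^{2p}$. Pad $u$ with zeros to length $q^p$. For $a\in A:=\{0,\dots,q-1\}^p$, put $l(a):=1+\sum_ia_iq^{i-1}$, and define

$$X(t):=\sum_{a\in A}u_{l(a)}t^a,\qquad \theta_i:=2^{-q^{i-1}} .$$

Then $X(\theta)=2\langle u\rangle$.

The coordinate sum takes at most $pq$ values on $A$. Hence there is a set $B\subseteq A$ of constant coordinate sum with $|B|\ge q^p/(pq)$. We divide the $N$ products into $\lceil N/|B|\rceil$ groups, padding the last one with zeros, and index each group by $B$.

Let $\Gamma:=\{0,\dots,2q-1\}^p$. For one group, we impose the bounds on $y$ and the relations

$$
\begin{aligned}
\eta_g&=\sum_{b\in B}(g-\theta)^b\,y_b &&(g\in\Gamma), &&\qquad(1)\\
\pi_g&=X(g)\,\eta_g &&(g\in\Gamma), &&\qquad(2)\\
\pi_g&=\sum_{c\in\Gamma}(g-\theta)^c\,\zeta_c &&(g\in\Gamma), &&\qquad(3)\\
z_b&=\tfrac12\zeta_b &&(b\in B). &&\qquad(4)
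\end{aligned}
$$

The matrix $((g-\theta)^c)_{g,c\in\Gamma}$ is a Kronecker product of $p$ invertible Vandermonde matrices of order $2q$. Thus (3) determines $\zeta$ uniquely. With $Y$ as in Lemma 1, (1) and (2) say that $\pi_g=(XY)(g)$. Since $XY$ has degree less than $2q$ in each variable, $\zeta$ is its coefficient vector at $\theta$. By Lemma 1, (4) is then equivalent to $z_b=\langle u\rangle y_b$.

It remains to write (1)–(3) as a linear system of small weight. In (1) and (3), we apply the Kronecker factors one at a time and introduce variables for the intermediate vectors. This takes $O(p(2q)^p)$ equations with at most $2q+1$ non-zeros each.

For (2), put $\ell:=pq(p+1)$. Since $q^p(2q)^{p(q-1)}<2^\ell$, the value $X(g)$ is an integer in $[0,2^\ell)$, and $|\eta_g|\le\beta2^\ell$. The map $u\mapsto(X(g))_{g\in\Gamma}$ is also a Kronecker product, now of non-negative integer matrices. It can thus be evaluated with $O(pq(2q)^p)$ additions and multiplications of $\ell$-digit integers. Each operation takes $O(\ell^2)$ Boolean gates.

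We simulate this circuit as in Sect. 2.2. It forces continuous variables $v_{g,0},\dots,v_{g,\ell-1}$ to be the binary digits of $X(g)$. Then (2) becomes

$$\pi_g=\sum_{r<\ell}2^r\,(v_{g,r}\eta_g),$$

and the McCormick inequalities model each product $v_{g,r}\eta_g$ exactly.

One group has weight $(2q)^p(pq)^{O(1)}\le|B|\,2^{O(p)}$. All groups together have weight at most $(N+|B|)2^{O(p)}=O^*(N+L)$. □

The system has no integer variables apart from $u$. With $k\le L$ digits in place of $L$, its weight is $O^*(N+k)$.

We now apply Lemma 2 to $F_G$. Choose *depths* $L_i\in\{0,\dots,L\}$ with $L_i+L_j\ge L-2$ for all $ij\in E$. Let $h:=\lceil\sqrt{\log L}\rceil$. Let $K_i$ consist of $L_i$ and all integers $a2^b\le L_i$ with $a,b\in\mathbb N_0$ and $a<2^{h+1}$. Then $|K_i|=O^*(1)$. The levels in $K_i$ below $L_i$ serve to strengthen the continuous relaxation.

**Definition 4** The *joint formulation* has binary variables $u_{i,1},\dots,u_{i,L_i}$ for each $i\in V$. For each $k\in K_i$, it contains the constraints

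$$a_i^k=\sum_{l\le k}2^{-l}u_{i,l},\qquad x_i=a_i^k+\Delta_i^k,\qquad 0\le\Delta_i^k\le2^{-k}.$$

For each $ij\in E$, $k\in K_i$ and $l\in K_j$, it contains

$$z_{ij}=a_i^k\,x_j+a_j^l\,\Delta_i^k+\omega_{ij}^{kl},\tag{5}$$

where $\omega_{ij}^{kl}$ satisfies the McCormick inequalities for $\Delta_i^k\Delta_j^l$ over $[0,2^{-k}]\times[0,2^{-l}]$. All products in (5) with the same factor $a_i^k$ are modelled by one system from Lemma 2.

The splitting (5) is the one used in D-NMDT [4]. The difference lies in how its products are linearized.

**Lemma 3** *The joint formulation is an $\varepsilon$-relaxation of $F_G$ with $\sum_iL_i$ binary variables and weight $O^*(m+\sum_iL_i)$.*

*Proof* For integral $u$, the products in (5) are exact, so that

$$z_{ij}-x_ix_j=\omega_{ij}^{kl}-\Delta_i^k\Delta_j^l.\tag{6}$$

For $k=L_i$ and $l=L_j$, the right-hand side has absolute value at most $2^{-L_i-L_j-2}\le\varepsilon$. Conversely, given $x$, take the leading digits of a binary expansion of each $x_i$ and set $\omega_{ij}^{kl}=\Delta_i^k\Delta_j^l$. This extends $(x,F_G(x))$ to a solution.

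Vertex $i$ contributes $O^*(1)$ systems from Lemma 2. Each has $O^*(\deg i)$ products and at most $L_i$ digits. Summing over $i$ gives the bound, which also covers the remaining constraints. □

#### 3.1.3 Comparison and optimal size

We can now state our main result. Its lower bound is an application of the midpoint argument of [17].

**Theorem 2** *For every graph $G$ and $\varepsilon=2^{-L}$ with $L\ge4$, the map $F_G$ has an $\varepsilon$-relaxation of weight at most*

$$(m+\tau L)\,2^{O(\sqrt{\log L})}.$$

*Every $\varepsilon$-formulation of $F_G$ has size at least $m+\tau L/16$.*

*Proof* For the upper bound, apply Lemma 3 with $L_i=L$ on a minimum vertex cover and $L_i=0$ elsewhere.

For the lower bound, take a maximal set of pairwise disjoint edges, loops included. It has $\nu\ge\tau/2$ elements. Let $T\subset[0,1]$ consist of $\lceil2^{(L-3)/2}\rceil$ equidistant points, including 0 and 1. Their distances exceed $\sqrt{8\varepsilon}$.

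For each $t\in T^\nu$, choose a solution in which the endpoints of the $e$-th edge have the value $t_e$, for all $e$. Suppose that the solutions for $t$ and $t'$ have the same binary part. Then their midpoint is a solution, which yields $(t_e-t'_e)^2/4\le2\varepsilon$ for all $e$, and hence $t=t'$. There are therefore at least $\nu(L-3)/2\ge\tau L/16$ binary variables, in addition to the $m$ variables $z_{ij}$. □

For the complete graph, the depths $L_i=\lceil L/2\rceil-1$ give the same number of binary variables as HybS and D-NMDT. Table 1 compares the sizes in this case.

**Table 1** Size of formulations for all products of $n$ variables

| Formulation | Size | Size for $L=n\to\infty$ |
|---|---|---|
| Univariate or bivariate, in the range of Theorem 1 | $\Omega(n^2L)$ | $\Omega(n^3)$ |
| NMDT, D-NMDT, HybS [3, 4, 10] | $\Theta(n^2L)$ | $\Theta(n^3)$ |
| Joint formulation | $O^*(n^2+nL)$ | $n^{2+o(1)}$ |
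| Any $\varepsilon$-formulation | $\Omega(n^2+nL)$ | $\Omega(n^2)$ |

### 3.2 Strength of the continuous relaxations

We turn to the second criterion. A *node* fixes the first $k_i\le L_i$ digits of each variable $x_i$, and so corresponds to a box with side lengths $2^{-k_i}$. The McCormick inequalities for this box bound the error of the term $ij$ by $2^{-(k_i+k_j)-2}$.

#### 3.2.1 The joint formulation

**Theorem 3** *The continuous relaxation of the joint formulation implies the McCormick inequalities over $[0,1]^2$ for every term. At every node, it implies*

$$|z_{ij}-x_ix_j|\le2^{-(1-\delta)(k_i+k_j)-2}\quad\text{for all }ij\in E,\qquad\text{where }\delta:=2^{-\sqrt{\log L}}.$$

*Proof* The first claim is (5) with $k=l=0$. For the second, keep the leading $h+1$ binary digits of the integer $k_i$ and replace the others by zeros. This gives $k\in K_i$ with $(1-\delta)k_i\le k\le k_i$. Choose $l\in K_j$ in the same way. The systems for $a_i^k$ and $a_j^l$ involve only fixed digits, so they are exact in the continuous relaxation. Hence (6) holds and bounds the error by $2^{-k-l-2}$. □

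#### 3.2.2 McCormick inequalities at every node

As observed in [1], the McCormick inequalities can be enforced at the root with four cuts per term. We now show that enforcing them at all nodes forfeits the saving of Theorem 2, up to a factor of $\log(mL)$. The proof uses slack factorizations [24] and an entropy argument in the spirit of [8].

**Theorem 4** *Let $G$ be bipartite with sides $I$ and $J$. Let $M$ be an MIP model whose variables include $x$, $z$ and digits $u_i\in\{0,1\}^L$ for $i\in I$. Assume the following.*

*(a) For every choice $u$ of the digits and every $j\in J$, the set $C(M)$ contains a point with these digits, $x_i=\langle u_i\rangle$ for $i\in I$, $x_J=e_j$ and $z=F_G(x)$.*

*(b) Whenever the first $k_i\le L$ digits of each $u_i$ are fixed, $C(M)$ implies the McCormick inequalities $z_{ij}\ge\big(\sum_{l\le k_i}2^{-l}u_{i,l}\big)x_j$ for all edges $ij$ with $i\in I$.*

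*Then the number $s$ of inequalities of $M$ satisfies $s\log(4s)\ge mL/3328$.*

*Proof* List the $N:=|I|L$ digits variable by variable, each in their natural order, as $u=(u^1,\dots,u^N)$. Let $\sigma_r(u,j)\ge0$ be the slack of inequality $r$ at a fixed point given by (a). If $\sigma_r(u,j)>0$, call a position $t$ *biased for $(u,r,j)$* if

$$\sum_{v:\,v^{<t}=u^{<t},\ v^t=1}\sigma_r(v,j)\ \ge\ \frac23\sum_{v:\,v^{<t}=u^{<t}}\sigma_r(v,j).\tag{7}$$

Fix a position $t$, say digit $k+1$ of variable $i$, and a neighbour $j$ of $i$. There are $mL$ such pairs $(t,j)$. Put

$$\phi(u):=\sum_{l>k}2^{k-l}u_{i,l}\in[0,1].$$

Apply the affine Farkas lemma to the inequality for $ij$ in (b), at each node that fixes the first $t-1$ positions. This gives multipliers $\mu_r(u^{<t})\ge0$ with

$$\sum_r\mu_r(u^{<t})\,\sigma_r(u,j')=\begin{cases}\phi(u)&\text{if }j'=j,\\0&\text{if }j'\ne j\end{cases}\tag{8}$$

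for all $u$ and $j'$. The non-negative constant in the Farkas identity is zero, because $\phi$ vanishes when all unfixed digits are zero.

Under the uniform distribution, $\phi$ has mean $\bar\phi=\frac14+\alpha$ with $0\le\alpha<\frac14$, and $\phi\cdot u^t$ has mean $\frac14+\frac\alpha2$. By (8),

$$\mathbb P(u,r):=2^{-N}\mu_r(u^{<t})\,\sigma_r(u,j)/\bar\phi$$

is a probability distribution. It satisfies $\mathbb P(u)\le4\cdot2^{-N}$ and $\mathbb P(u^t=1)\ge\frac34$.

For $t'\ge t$, the multiplier cancels in the conditional probability $\mathbb P(u^{t'}=1\mid r,u^{<t'})$. This probability is therefore at least $\frac23$ exactly when $t'$ is biased. In particular, $\mathbb P(u^t=1)\ge\frac34$ implies that $t$ is biased with probability at least $\frac14$.

The entropy of $u$ is at least $N-2$, so

$$H(u^t,\dots,u^N\mid u^{<t},r)\ge(N-t+1)-\log(4s).$$

A bit that equals 1 with probability at least $\frac23$ has entropy less than $1-\frac1{13}$. By the chain rule, the expected number of biased positions $t'\ge t$ is at most $13\log(4s)$. Put $\Lambda:=104\log(4s)$. By Markov's inequality, this number exceeds $\Lambda$ with probability at most $\frac18$.

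Say that $r$ *serves $(t,j)$ at $u$* if $\mathbb P(u,r)>0$, the position $t$ is biased for $(u,r,j)$, and at most $\Lambda$ positions $t'\ge t$ are biased. This event has probability at least $\frac18$. Since $\mathbb P(u)\le4\cdot2^{-N}$, the pair $(t,j)$ is served at a fraction of at least $\frac1{32}$ of all $u$. Hence there is a $u$ at which at least $mL/32$ pairs are served.

If $r$ serves $(t,j)$ at this $u$, then $\sigma_r(u,j)>0$, and (8) gives $\sigma_r(u,j')=0$ for all $j'\neq j$. Thus $r$ determines $j$. Moreover, $t$ is among the last $\Lambda$ biased positions for $(u,r,j)$, and (7) does not involve the multipliers. Each inequality therefore serves at most $\Lambda$ pairs, which gives $s\Lambda\ge mL/32$. □

NMDT, with the variables in $I$ discretized, satisfies (a) and (b) and has size $O(mL)$. It is thus optimal in this class up to a factor of $O(\log(mL))$.

### 3.3 Rational and analytic functions

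In Lemma 2, some entries of $y$ may themselves depend on other entries of $z$. Nested products can therefore share one system. We combine this with the classical conversion of formulas into linear systems; cf. [23].

**Theorem 5** *Let the components of $F\colon[0,1]^n\to\mathbb R^m$ be given by expression trees with $S$ nodes in total, built from variables, real constants and $+,-,\times,/$. Assume that no denominator vanishes on the box and that $F$ has Lipschitz constant $K$ in the maximum norm. Then $F$ has a $2K\varepsilon$-relaxation with $nL$ binary variables and weight $O^*(S+nL)$.*

*Proof* Impose $a_i=\langle u_i\rangle$ with $u_i\in\{0,1\}^L$ and $0\le x_i-a_i\le\varepsilon$. Let $f_v$ be the function computed at node $v$. We introduce variables $y_v,z_v$ and enforce $z_v=f_v(a)y_v$ inductively.

For a constant leaf, this equation is linear. All leaves labelled $x_i$ share one system from Lemma 2. For a node $v$ with children $v'$ and $v''$, we impose

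$$
\begin{aligned}
f_v=f_{v'}\pm f_{v''}:&\quad y_{v'}=y_{v''}=y_v,\quad z_v=z_{v'}\pm z_{v''},\\
f_v=f_{v'}f_{v''}:&\quad y_{v''}=y_v,\quad y_{v'}=z_{v''},\quad z_v=z_{v'},\\
f_v=f_{v'}/f_{v''}:&\quad z_{v''}=y_v,\quad y_{v'}=y_{v''},\quad z_v=z_{v'} .
\end{aligned}
$$

At each root, we set $y_v=1$. Working downwards from the roots gives a solution that is continuous in $a\in[0,1]^n$. It is therefore bounded, which provides the constant $\beta$ for Lemma 2. The root variables $z_v$ form the vector $F(a)$. Adding $\|z-F(a)\|_\infty\le K\varepsilon$ completes the model. □

An analytic function is approximated within $\varepsilon$ by a polynomial of degree $O(L)$. Evaluating this polynomial requires many products, but only few distinct common factors. Besides Lemma 2, the next proof uses the splitting of polynomials from [21] and the packing of several numbers into one coefficient from [2, 26].

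**Theorem 6** *Let $d\ge1$ and $\gamma_d:=\max\{1,(d+1)/3\}$. The implied constants below depend on $f$.*

*(a) Let $f$ be real-analytic on a neighbourhood of $[0,1]^d$. Then $f$ has an $\varepsilon$-relaxation of size $O^*(L^{\gamma_d})$ and one of weight $O^*(L^{(d+1)/2})$.*

*(b) There is such a function $f$ for which, as $L\to\infty$, every $\varepsilon$-formulation has size $\Omega(L^{\gamma_d})$ and weight $\Omega(L^{(d+1)/2})$.*

*Proof* We prove (a) here and (b) in Appendix A.

After the substitution $x_i=(1+\cos\vartheta_i)/2$, the function $f$ is periodic and analytic. Its Chebyshev coefficients therefore decay exponentially. Truncation and rounding give a polynomial $P$ with $|P-f|\le\varepsilon/4$ and degree less than $D=2^p=\Theta(L)$ in each variable. Its monomial coefficients are dyadic numbers with $O(L)$ digits before and after the point.

Write each exponent in binary and replace $x_i^{2^\nu}$ by a new variable $t_{i,\nu}$, for $0\le\nu<p$. This turns $P$ into a multilinear polynomial $\hat P$ in $R:=dp$ variables, with Lipschitz constant $2^{O(L)}$ on $[0,1]^R$. Give each $t_{i,\nu}$ its own $\Lambda$ binary digits, and impose

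$$0\le x_i-t_{i,0}\le2^{-\Lambda},\qquad 0\le t_{i,\nu}^2-t_{i,\nu+1}\le2^{-\Lambda}.\tag{9}$$

These constraints are solvable for every $x\in[0,1]^d$, and they imply $|t_{i,\nu}-x_i^{2^\nu}|\le2^{\nu+1-\Lambda}$. For a suitable $\Lambda=O(L)$, we have $|\hat P(t)-f(x)|\le\varepsilon/2$, and all coefficients of $\hat P$ lie in $2^{-\Lambda}\mathbb Z$. It suffices to model $\hat P(t)$ exactly and to add $|z-\hat P(t)|\le\varepsilon/2$.

Split $t$ into groups $t',t'',t'''$ with $N_1,N_2,N_3$ multilinear monomials, so that $N_1N_2N_3=D^d$. Let $P_c(t',t'')$, $0\le c<N_3$, be the coefficients of $\hat P$ as a polynomial in $t'''$. Each value $2^{(R+1)\Lambda}P_c(t',t'')$ is an integer of absolute value less than $2^{b-1}$, for some $b=O(L\log L)$. Define the multilinear polynomial

$$Q(t',t''):=\sum_{c<N_3}2^{bc}\left(2^{(R+1)\Lambda}P_c(t',t'')+2^{b-1}\right).$$

The terms in parentheses are the digits of its value in base $2^b$. We model $\hat P(t)$ in five steps.

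1. Form all monomials in $t'$, multiplying all monomials found so far by one variable at a time. This takes $N_1-1$ products.
2. Form the $N_2$ coefficients of $Q$ as a polynomial in $t''$. They are linear in those monomials, so this takes $N_2$ equations with $O(N_1N_2)$ non-zeros.
3. Evaluate $Q$ by eliminating one variable of $t''$ at a time. Each elimination halves the number of coefficients, so this takes $N_2-1$ products.
4. Equate $Q$ to a binary expansion with $bN_3$ new binary variables. Each $P_c$ is then an affine function of $b$ of them.
5. Evaluate $\hat P$ from the $P_c$ as in Step 3, with $N_3-1$ products.

Every product, including those in (9), has one of the $R=O(\log L)$ variables $t_{i,\nu}$ as a factor, and its other factor is bounded. With one system from Lemma 2 for each $t_{i,\nu}$, we obtain

$$\text{size }O^*(N_1+N_2+LN_3),\qquad\text{weight }O^*(N_1N_2+LN_3).$$

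For the weight bound, take $N_1=1$, $N_2=\Theta(L^{(d+1)/2})$ and $N_3=\Theta(L^{(d-1)/2})$. For $d=1$, this also gives the size bound. For $d\ge2$, take $N_1,N_2=\Theta(L^{(d+1)/3})$ and $N_3=\Theta(L^{(d-2)/3})$. □

Up to a factor of $L^{o(1)}$, a fixed univariate or bivariate analytic function thus needs no more variables and constraints than the single term $xy$. For three or more variables, this fails in general. Appendix A.1 transfers the result to nested univariate pwl. functions.

### 3.4 Discussion and implications for practice

The lower bounds show where savings can be sought. In the range of Theorem 1, other identities, breakpoints or encodings cannot reduce the order $mL$ of univariate and bivariate reformulations. By Theorem 4, NMDT is nearly optimal for bipartite systems if the McCormick inequalities must hold at every node. Larger savings require a joint linearization and some loss of strength, and Theorem 3 shows that this loss can be small.

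The joint formulation is provably smaller than the established ones once $L$ is large and $m/\tau\ge2^{C\sqrt{\log L}}$ for a suitable constant $C$. We have not optimized the constants, and we do not expect an advantage at ordinary floating-point tolerances. Its coefficients are dyadic numbers with up to $O^*(L)$ bits, and those in Theorem 6 can be longer. We make no claim of a shorter encoding in bits or of faster solution times.

## 4 Conclusion and discussion

We determined the minimum size of an MIP approximation of any system of bilinear terms over the unit box, up to a factor of $2^{O(\sqrt{\log L})}$. The number of terms and the number of digits enter additively. For dense systems at high accuracy, neither of the two approaches compared in [1] attains this size. The conflict between size and strength found there also appears for arbitrary formulations of bipartite systems, once the McCormick inequalities are required under digit branching.

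Two questions remain open. The first is whether the factor $2^{O(\sqrt{\log L})}$ in Lemma 2 can be replaced by a constant. The second is whether small, well-conditioned instances of the joint linearization are useful in computations.

## Appendix A: Analytic functions

We prove Theorem 6(b) by counting sign patterns, as in [13]. We use the following bound [18, Theorem 6.2.1]. For $N\ge w\ge2$, any $N$ real polynomials of degree at most $D$ in $w$ variables have at most $(50DN/w)^w$ sign patterns in $\{-,0,+\}^N$.

*Proof of Theorem 6(b)* Let $\xi_\alpha$, $\alpha\in\mathbb N_0^d$, be independent and uniform in $[-1,1]$, and put

$$f_\xi(x):=\sum_\alpha\xi_\alpha2^{-|\alpha|}\prod_{i=1}^d\cos(\pi\alpha_ix_i),\qquad|\alpha|:=\sum_i\alpha_i.$$

These functions are analytic on $\mathbb R^d$. Their values and Lipschitz constants are bounded by some $K=K(d)$.

The *trace* of a model is the set of all points $(x,\zeta)\in(\varepsilon\mathbb Z)^{d+1}$, with $x\in[0,1]^d$ and $|\zeta|\le K+2$, for which it has a solution with this $x$ and $z\le\zeta$. The trace of an $\varepsilon$-formulation of $f_\xi$ determines $f_\xi$ up to $O(\varepsilon)$ on the grid, and hence on the whole box. By orthogonality, it determines $\xi_\alpha$ up to $O(2^{|\alpha|}\varepsilon)$.

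For large $L$, each $\xi_\alpha$ with $\max_i\alpha_i\le L/(4d)$ is thus confined to an interval of length $2^{-L/2}$. The vectors $\xi$ compatible with one trace therefore lie in a set of probability at most $2^{-cL^{d+1}}$, where $c=c(d)>0$.

We next count the traces of models of size $s$ and weight $w$. There are $2^{O(w\log s)}$ choices for the types of the variables and constraints and for the positions of the non-zeros. For each choice, the coefficients and right-hand sides are given by at most $w$ real parameters.

Fixing $(x,\zeta)$ and the binary variables leaves a system $Av\le b$ with $O(s)$ rows and columns, whose entries are affine in the parameters. By the Farkas lemma, it is infeasible exactly if some minimal dependent set of rows of $A$ has a non-negative dependence $y$ with $y^\top b<0$. By Cramer's rule, this is decided by the signs of the minors of $(A\mid b)$.

The trace is thus determined by the signs of $2^{O(s+L)}$ polynomials of degree $O(s)$. The bound above shows that there are $2^{O(w(s+L))}$ traces in total.

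Choose $c'>0$ small enough, and take a union bound over the polynomially many pairs $(s,w)$ with $w(s+L)\le c'L^{d+1}$. For large $L$, the vectors $\xi$ for which $f_\xi$ has such an $\varepsilon$-formulation lie in a set of probability at most $2^{-cL^{d+1}/2}$. By the Borel–Cantelli lemma, almost surely every $\varepsilon$-formulation of $f_\xi$ satisfies

$$w(s+L)>c'L^{d+1}\quad\text{for all large }L.$$

Almost surely, $f_\xi$ is also not affine. Its second derivative along some segment is then bounded away from zero. The midpoint argument of Theorem 2, applied to this segment, gives $s\ge L/2-O(1)$. Hence $ws=\Omega(L^{d+1})$. Since $s\le w\le s^2$, both claims follow. □

### A.1 Nested univariate reformulations

A feed-forward ReLU network combines affine maps with the univariate function $\max\{0,\cdot\}$. We allow skip connections, any depth and arbitrary real parameters. For uniform approximation in this model, the next result halves the exponent $d+1$ of [20].

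**Corollary 1** *Let $f$ be real-analytic near $[0,1]^d$. Then $f$ is approximated uniformly within $\varepsilon$ by a ReLU network with $O^*(L^{\gamma_d})$ neurons, and by one with $O^*(L^{(d+1)/2})$ non-zero parameters. The constants depend on $f$. Both exponents are optimal for the function in Theorem 6(b).*

*Proof* The standard big-M model of a network has $O(1)$ variables and constraints per neuron and weight proportional to the number of non-zero parameters. This gives the lower bounds.

For the upper bounds, we evaluate the construction of Theorem 6(a) in forward order. In Lemma 2, we solve (3) by applying the inverse Kronecker factors. For $v\in\{0,1\}$ and $|\eta|\le\beta$, we use

$$v\eta=\max\{0,\eta-\beta(1-v)\}-\max\{0,-\eta-\beta(1-v)\},$$

which also covers AND gates. Each $t_{i,\nu}$ is used in at most one squaring and in one round of simultaneous products. Thus $2R$ acyclic applications of Lemma 2 suffice.

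To compute digits, we iterate $y\mapsto2y-v$ with

$$v=\min\{1,\max\{0,1+(y-\tfrac12)/\kappa\}\}.$$

This yields the first $k$ digits of $y\in[0,1]$ with $O(k)$ neurons and parameters, unless $y$ lies in an interval $(j2^{-k}-\kappa,\,j2^{-k})$. The values $t_{i,\nu}^2$ and $2^{-bN_3}Q$ lie on known dyadic grids, so a small $\kappa$ makes their extraction exact.

For the inputs $x_i$, we use a median as in [16]. Put $\kappa:=2^{-\Lambda}/(2d+2)$, and run the network on the $2d+1$ points with coordinates $\max\{0,x_i-r\kappa\}$, $r=0,\dots,2d$. Each coordinate lies in an exceptional interval for at most one $r$. For $\Lambda=O(L)$ large enough, at least $d+1$ outputs are therefore within $\varepsilon$ of $f(x)$. So is their median, which takes a number of further neurons that depends only on $d$. □
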